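\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\soft}{\mathsf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Global optimality of OMF for sparse Markovian data]{Global optimality of online matrix factorization\\ for sparse Markovian data}
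\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The online matrix factorization (OMF) algorithm of Mairal, Bach, Ponce and Sapiro approaches the stationary points of the expected loss. Lyu, Needell and Balzano proved this for Markovian data and left open whether it reaches a global optimum. We prove that it does, with high probability, when the data are sparse combinations of incoherent atoms, the atoms have comparable frequencies, and no two occur together too often. The dictionary may be highly overcomplete, the factors may be constrained to be nonnegative, and the nonzero coefficients may depend on each other in any way. The sparsity can be a small power of the dimension. The algorithm starts from the zero dictionary and has exactly as many columns as there are atoms. Besides its parameters, we specify only the values of unused columns, which the algorithm leaves undetermined: they are filled one at a time from residuals. All atoms are found after polynomially many samples, even for some chains with superpolynomial mixing time, and the iterates then converge to the exact global minimizer.
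\end{abstract}

\maketitle

\section{Introduction}

Dictionary learning looks for a family of vectors, called atoms, such that every data point is a combination of a few of them. In matrix form, one seeks a factorization $X\approx WH$ with $H$ sparse. When the data arrive as a stream, the standard method is the online matrix factorization (OMF) algorithm of Mairal, Bach, Ponce and Sapiro \cite{MBPS}. It codes each minibatch by the lasso, updates two summary matrices, and takes as the new dictionary a minimizer of the quadratic function that these matrices define. Under nonnegativity constraints it is an online algorithm for nonnegative matrix factorization (NMF).

The purpose of the algorithm is to minimize a nonconvex expected loss $f$. For independent data, it is shown in \cite{MBPS} that the dictionaries approach the set of stationary points of $f$. Lyu, Needell and Balzano \cite{LNB} proved the same for functions of a Markov chain, which allows one to learn directly from Markov chain Monte Carlo (MCMC) output. Rates of convergence to stationarity were obtained by Lyu \cite{Lyu}. However, the problem as posed in \cite[Sec.~2.2]{LNB} is to attain the infimum of the loss, and convergence to a global optimum is left open there. The difference matters, since $f$ has very poor local minimizers even for the simplest sparse data (see Subsection \ref{sub:spurious}).

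In this paper we solve this problem for data that are sparse in an unknown incoherent dictionary. As an application, we show that OMF learns all the features of a Gibbs sampler trajectory in polynomial time even at low temperature, long before the sampler has mixed (see Section \ref{sec:application}).

\subsection{Theoretical contribution}

Our main result, Theorem \ref{thm:main}, concerns data of the form $x=\Phi z+\xi$. Here $\Phi$ has $r$ incoherent columns, $z$ has at most $k$ nonzero entries, and $\xi$ is a small arbitrary error. The main assumption on the law of $z$ is a bound on how often single atoms and pairs of atoms are used. We assume no independence or symmetry of the coefficients, so NMF is included. We prove that OMF with $r$ columns, started from zero, finds every atom after $\tau r^{3}\,\mathrm{poly}(k)$ samples, up to logarithms. It then converges to the global minimizer of $f$, which is unique up to relabeling. The parameter $\tau$ is the time the chain needs to spread out the support of $z$, which can be far smaller than its mixing time.

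The dictionary update of OMF does not determine a column that no code has used. Implementations fill such columns from the data \cite{MBPS,KSVD}. We fill them one at a time from residuals, so our iterates form a trajectory of the scheme of \cite{MBPS,LNB} itself. No column in use is ever tested, merged or discarded. Growing a dictionary in stages \cite{RD} and replacing atoms with the help of residuals \cite{PS} are known heuristics, and we claim only the analysis.

We know of no earlier global optimality guarantee for this scheme in an overcomplete model, even with independent data. The closest work is that of Ruetz and Schnass \cite{RS}. They prove that a thresholding version of the algorithm converges if every initial column already points to its own true atom, and they note the absence of global guarantees. Other analyses of alternating minimization also assume a warm start or compute one by a separate algorithm \cite{AAJN,AGMM,NOODL,LLR,LZFZ}. Christie et al.\ \cite{IAR} recently proved convergence from a random start for a related one-atom iteration, for orthonormal atoms and a data set consisting of all binary $k$-sparse vectors. Benign landscapes are known for other one-atom objectives \cite{SQW,Qu}. As for the loss $f$, Gribonval, Jenatton and Bach \cite{GJB} found a \emph{local} minimizer near $\Phi$. The global statements in \cite{WWY} and \cite{SH} concern square dictionaries and a different objective, respectively.

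The main difficulty is that a new column starts as a mixture of up to $k$ atoms. These atoms compete for the column, and we must show that exactly one survives. Competitions of this kind are understood when the atoms are exactly orthogonal \cite{BRV,IAR}. In our setting the dynamics change with every minibatch, the leader can change, and the competition can be tied to within the errors caused by the other columns. Ties must be broken in all $r$ rounds, by a random perturbation that is far smaller than those errors. To do this we compare two runs on the same data, as Jin et al.\ \cite{Jin} do near a single saddle point. We show that the update expands Hilbert's projective metric \cite{Birkhoff} on the surviving atoms. It follows that a run is determined, to exponential precision, by one time and one number for each eliminated atom. If two atoms survive, there is one number too few, and the corresponding starting points have exponentially small volume.

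The theorem has limits. The sparsity can be $d^{c}$ in dimension $d$ only for a small absolute constant $c>0$, which we do not optimize. Specialized recovery algorithms tolerate much larger sparsity under stronger assumptions on the coefficients \cite{AGM,BKS,NW}, although they do not minimize $f$. We also use large minibatches and a particular sequence of weights. Finally, we do not claim that the image and network patches of \cite{LNB} satisfy our assumptions.

\section{Background}

\subsection{Online matrix factorization}

Let $\K$ be either $\R$ (the \emph{signed case}) or $[0,\infty)$ (the \emph{nonnegative case}). Let $\cB=\{w\in\K^{d}:\|w\|\le1\}$, and let $\cC$ be the set of $d\times r$ matrices $W=[w_1,\dots,w_r]$ with columns in $\cB$. For $\lambda>0$ define
\begin{equation}\label{eq:loss}
\ell(x,W)=\min_{h\in\K^{r}}\ \tfrac12\|x-Wh\|^{2}+\lambda\|h\|_{1}.
\end{equation}
A minimizer $h$ is called a \emph{code} of $x$ in $W$. Let $(Y_s)_{s\ge0}$ be a Markov chain on a countable set $\Omega$, with transition matrix $P$, stationary distribution $\pi$ and arbitrary initial state. We observe $x(Y_s)$ for a function $x:\Omega\to\R^{d}$, and we wish to minimize the \emph{expected loss}
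\[
f(W)=\E_{Y\sim\pi}[\ell(x(Y),W)],\qquad W\in\cC .
\]
The function $f$ is invariant under \emph{relabeling}, by which we mean permuting the columns and, in the signed case, changing their signs.

\subsection{Algorithm for online matrix factorization}\label{sub:algorithm}

Let $X_t$ be the $d\times n$ matrix with columns $x(Y_s)$, $(t-1)n<s\le tn$, and let $\nu_t$ be the empirical distribution of these $n$ states. Given weights $\gamma_t\in(0,1]$, the scheme of \cite{MBPS,LNB} reads as follows, with $A_0=0$ and $B_0=0$:
\begin{equation}\label{eq:scheme}
\begin{cases}
H_t=\text{a matrix of codes of the columns of $X_t$ in $W_{t-1}$},\\
A_t=(1-\gamma_t)A_{t-1}+\gamma_tH_tH_t^{T},\\
B_t=(1-\gamma_t)B_{t-1}+\gamma_tH_tX_t^{T},\\
W_t\in\argmin_{W\in\cC}\ \tr(WA_tW^{T})-2\tr(WB_t).
\end{cases}
\end{equation}
The ellipsoidal constraint of \cite{LNB} is redundant here because $\cC$ is convex. Fix an integer $L\ge1$ and a number $\sigma>0$. We take
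\[
W_0=0,\qquad \gamma_t=1/\max(1,\,t-rL).
\]
Thus the past is forgotten during the first $rL$ steps and averaged evenly afterwards.

Call column $j$ \emph{idle} at time $t$ if $[A_t]_{jj}=0$. An idle column does not appear in the last line of \eqref{eq:scheme}, so every value of it is optimal. We choose the value as follows. Let $\Pi$ be the Euclidean projection onto $\K^{d}$, and let $\cN(c)=\Pi c/\|\Pi c\|$, with $0/0=0$.

\smallskip
\noindent\textbf{Seeding rule.} \emph{Idle columns are set to zero, with the following exception at each time $t=(m-1)L+1$, $1\le m\le r$. For each column $x$ of $X_t$, let $x^{\perp}$ be its component orthogonal to the $k$ columns $w$ of $W_{t-1}$ with the largest $|\ip{w}{x}|$. Take the longest of the vectors $x^{\perp}$, and set column $m$ of $W_t$ equal to $\cN(x^{\perp}+g_m)$. Here $g_m\sim N(0,\sigma^{2}I_d)$ is independent of everything else.}
\smallskip

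Ties are broken in any fixed way. A zero column is never used by a code, so column $m$ is indeed idle when it is seeded.

\subsection{Notation}

We write $[r]=\{1,\dots,r\}$ and $a^{\pm}=\max(\pm a,0)$, applied entrywise to vectors. The $j$th column of $W_t$ is $w_{t,j}$. For $T\subseteq[r]$, the vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $W_T$ is the submatrix of $W$ with columns in $T$. We put $\osc_U y=\max_{i\in U}y_i-\min_{i\in U}y_i$. The soft threshold is
\[
\soft(a)=\argmin_{h\in\K}\ \tfrac12(a-h)^2+\lambda|h|.
\]
It is $1$-Lipschitz and satisfies $\soft(a)(a-\soft(a))=\lambda|\soft(a)|$.

Our assumptions involve a parameter $\kappa\ge2$. We write $a\lesssim b$ if $a\le\kappa^{C}b$ for an absolute constant $C$, and $\cO(b)$ for a scalar, vector or matrix of norm $\lesssim b$. The symbol $O(\cdot)$ has its usual meaning.

\section{Preliminary discussions}

\subsection{Spurious local minimizers}\label{sub:spurious}

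Let $d=r$ and $\lambda\le1/2$, and let $x$ be uniform on the standard basis $e_1,\dots,e_r$. We always have $\ell(e_i,W)\ge\lambda-\lambda^2/2$, with equality if $e_i$ is a column of $W$. If $|\ip{w_j}{e_i}|\le\lambda$ for all $j$, then $\ell(e_i,W)=1/2$. Hence every dictionary with columns in $\{0,e_1,\dots,e_r\}$ is a local minimizer of $f$, however many atoms it misses. In particular, the common initialization by $r$ independent samples is a local minimizer that misses about $r/e$ atoms, and \eqref{eq:scheme} can stay there forever. A global theorem must therefore say how the columns are introduced.

\subsection{Competition between atoms}

The following heuristic may help in reading the proof. Suppose that the atoms $\phi_i$ are orthonormal and that the newest column is $\sum_{i\in T}\alpha_i\phi_i$, with $\alpha_i\ge0$. Suppose also that no sample uses two atoms of $T$. Then one step of \eqref{eq:scheme} with $\gamma_t=1$ replaces $\alpha_i$ by
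\[
\psi_i(\alpha_i)=\E\big[\,|z_i|\,(\alpha_i|z_i|-\lambda)^{+}\big]
\]
and normalizes the result. Because of the threshold, $\log\psi_i(a)$ grows strictly faster than $\log a$, and small coordinates are sent to zero. The $\ell_1$ penalty is therefore what drives the column toward a single atom. It also pushes each column against the unit sphere, and the curvature of the sphere holds the older columns in place.

\section{Statement of main results}

\subsection{Setup and assumptions}

Fix $\kappa\ge2$, $\delta>0$, $\eps\in(0,1)$ and an integer $1\le k\le\kappa$.

\begin{description}
\item[(A1)] \emph{The matrix $\Phi=[\phi_1,\dots,\phi_r]\in\cC$ has unit columns, $|\ip{\phi_i}{\phi_j}|\le\delta$ for $i\ne j$, and $r\ge1/\delta$.}
\item[(A2)] \emph{At every state of $\Omega$ we have $x=\Phi z+\xi$. Here $z\in\K^{r}$ has support $S$ with $|S|\le k$, and $\|z\|_{\infty}\le\kappa$, $\|\xi\|\le\delta$.}
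\end{description}

We regard $x,z,\xi,S$ as functions on $\Omega$. A distribution $\nu$ on $\Omega$ is called \emph{$K$-balanced} if, for all $i\ne j$,
\begin{equation}\label{eq:balanced}
\nu(|z_i|\ge1)\ge\frac1{Kr},\qquad \nu(i\in S)\le\frac Kr,\qquad \nu(i,j\in S)\le\frac K{r^{2}} .
\end{equation}

\begin{description}
\item[(M1)] \emph{The chain is irreducible and positive recurrent.}
\item[(M2)] \emph{For some $\tau\ge1$, the distribution $P^{\tau}(y,\cdot)$ is $\kappa$-balanced for every $y\in\Omega$.}
\item[(P1)] \emph{The parameters of the algorithm satisfy}
\[
\frac1\kappa\le\lambda\le\frac1{2\sqrt k},\qquad 0<\sigma\le\frac{\eps\delta}{4rd},\qquad L\ge100\,\kappa^{3}\log\frac1\sigma .
\]
\item[(P2)] \emph{The minibatch size satisfies $n\ge200\,\tau r^{2}\log(\tau rL/\eps)$.}
\end{description}

We will take $\delta$ to be at most a fixed negative power of $\kappa$. If $d\le r\le d^{10}$, say, then random unit vectors satisfy (A1) with $\delta=O(\sqrt{\log d/d})$ with high probability. DeVore's matrices \cite{DeVore} are nonnegative examples with $\delta=O(d^{-1/2})$. So $\kappa$ can be a power of $d$.

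If $S$ is a uniformly random $k$-set and the nonzero coefficients have modulus at least one, then \eqref{eq:balanced} holds with $K=k^{2}$. This is true however the coefficients are chosen given $S$.

Assumption (M2) implies that $\pi=\pi P^{\tau}$ is $\kappa$-balanced. Conversely, if $\pi$ is $(\kappa/2)$-balanced, then (M2) holds as soon as $\sup_y\|P^{\tau}(y,\cdot)-\pi\|_{TV}\le r^{-2}$. In that case $\tau$ is at most $O(\log r)$ times the mixing time. We do not need the smoothness and eigenvalue assumptions (C1) and (C2) of \cite{LNB}.

\subsection{Statement of main results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that $\delta\le\kappa^{-C_0}$ and that \textup{(A1)--(A2)}, \textup{(M1)--(M2)} and \textup{(P1)--(P2)} hold.
\begin{description}
\item[(i)] Up to relabeling, $f$ has a unique global minimizer $W^{*}$ in $\cC$. It can be labeled so that $\|w_j^{*}-\phi_j\|\le\delta^{1/3}$ for all $j$.
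\end{description}
Let $(W_t)$ be generated as in Subsection \ref{sub:algorithm}. With probability at least $1-\eps$, the following hold after a relabeling of the $W_t$ that does not depend on $t$.
\begin{description}
\item[(ii)] $\|w_{t,j}-\phi_j\|\le\delta^{1/3}$ for all $j\in[r]$ and all $t\ge rL$.
\item[(iii)] $W_t\to W^{*}$, and hence $f(W_t)\to\min_{\cC}f$. If the chain is uniformly ergodic, then $\|W_t-W^{*}\|_F=O(\sqrt{\log\log t/t})$, with a random implied constant.
\end{description}
\end{theorem}

With the largest admissible $\sigma$ and the smallest admissible $L$ and $n$, the first $rL$ steps use $O(\tau r^{3}\kappa^{3}\log^{2}(\tau rd/\eps))$ samples. During these steps the Markov property serves only to make the minibatches balanced. The proof therefore also gives guarantees with no probabilistic model for the data.

\begin{corollary}\label{cor:worstcase}
Suppose that $\delta\le\kappa^{-C_0}$ and that \textup{(A1)--(A2)} and \textup{(P1)} hold. Each of the following holds with probability at least $1-\eps$ over $g_1,\dots,g_r$, after relabeling.
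\begin{description}
\item[(i)] For any fixed sequence of minibatches whose empirical distributions are $\kappa$-balanced, $\|w_{rL,j}-\phi_j\|\le\delta^{1/3}$ for all $j$.
\item[(ii)] If one $\kappa$-balanced data set is used at every step and $\gamma_t\equiv1$, then $\|W_{rL+p}-W^{*}\|_F\le2^{-p}\sqrt r$ for all $p\ge0$. Here $W^{*}$ is the global minimizer of the empirical loss.
\end{description}
\end{corollary}

\section{Application: Learning features from slowly mixing MCMC trajectories}\label{sec:application}

Consider $k$ labeled particles that occupy distinct sites of $[r]$. Each carries a spin from a finite subset of $\{s\in\K:1\le|s|\le\kappa\}$. Let $z_i$ be the spin at site $i$, or zero if the site is empty. Let $\pi$ be proportional to $e^{-\mathcal H}$, where the Hamiltonian $\mathcal H$ changes by at most $b$ when one particle moves to an empty site and keeps its spin. The cost of changing a spin is unrestricted. The Gibbs sampler picks a particle uniformly at random and resamples its site and spin from $\pi$, given the other particles.

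\begin{corollary}\label{cor:gibbs}
Suppose that \textup{(A1)--(A2)} hold with $\kappa\ge5e^{2b}k^{2}$ and $\delta\le\kappa^{-C_0}$. Then Theorem \ref{thm:main} applies to the Gibbs sampler with $\tau=\lceil k\log(kr^{2})\rceil$.
\end{corollary}

\begin{proof}
The chain is finite, irreducible and aperiodic. Given the past and its new spin, the resampled particle lands on each available site with probability between $e^{-b}/r$ and $p:=2e^{b}/r$. Considering the last step alone gives $P^{\tau}(y,\{|z_i|\ge1\})\ge e^{-b}/r$.

Every particle is picked within $\tau$ steps, except with probability at most $ke^{-\tau/k}\le r^{-2}$. Condition on such a sequence of picks, and consider the last move of each particle. A given particle ends at site $i$ with probability at most $p$. Two given particles end at $i$ and $j$ with probability at most $p^{2}$. So the other two probabilities in \eqref{eq:balanced} are at most $kp+r^{-2}$ and $k^{2}p^{2}+r^{-2}$. This gives (M2).
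\end{proof}

For example, take spins $\pm1$ and $\mathcal H=-\frac{\beta}{2k}(\sum_iz_i)^{2}$ with $\beta>1$, so that $b=0$. The spins follow the Glauber dynamics of the Curie--Weiss model at low temperature, whose mixing time is exponential in $k$ \cite[Thm.~15.3]{LP}. For $k=d^{c}$ this is superpolynomial in $d$. OMF nevertheless finds all the atoms from a trajectory of polynomial length.

\section{Proof of Theorem \ref{thm:main}}

Throughout, \emph{balanced} means $2\kappa$-balanced. The exponents hidden in $\lesssim$ and $\cO$ do not depend on $C_0$, which is chosen last. Hence, for fixed $a>b\ge0$, a term $\cO(\delta^{a})$ is negligible against any quantity $\gtrsim\delta^{b}$. We use finitely many such comparisons. In every induction the hypothesis carried forward has fixed constants, so the hidden exponents do not grow with time. Put
\[
\vartheta=\delta^{1/25},\qquad\eta=\delta^{1/4},\qquad\mu=1/(8\kappa^{2}).
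\]

\subsection{Preliminary bounds}

By (A1), for every $c\in\R^{r}$,
\begin{equation}\label{eq:isometry}
\big|\|\Phi c\|^{2}-\|c\|^{2}\big|\le\delta\|c\|_1^{2},\qquad\text{and so}\qquad\|\Phi\|_{\rm op}^{2}\le2\delta r .
\end{equation}
If $\|w\|\le1$ and $N$ indices satisfy $|\ip{w}{\phi_i}|>a$, then a signed sum of these atoms shows that $a^{2}N^{2}\le N+\delta N^{2}$. Hence
\begin{equation}\label{eq:few}
\#\{i:|\ip{w}{\phi_i}|>a\}\le2/a^{2}\qquad\text{whenever }a^{2}\ge2\delta .
\end{equation}
Comparing with $h=0$ in \eqref{eq:loss} shows that every code in every dictionary satisfies $\|h\|_1\le\|x\|^{2}/(2\lambda)\lesssim1$. In particular $f$ is continuous.

A \emph{template} $V$ consists of a set $J\subseteq[r]$, pairwise disjoint \emph{territories} $T_j\subseteq[r]$ with $1\le|T_j|\le k$, and unit vectors $v_j=\Phi c_j$, for $j\in J$. Here $c_j\in\K^{r}$ is supported in $T_j$. A dictionary $W\in\cC$ \emph{fits} $V$ if $\|w_j-v_j\|\le\vartheta$ for $j\in J$ and $w_j=0$ for $j\notin J$. We regard $\Phi$ itself as the template with $J=[r]$, $T_j=\{j\}$ and $v_j=\phi_j$. At each state let $J_S=\{j\in J:T_j\cap S\ne\emptyset\}$, so that $|J_S|\le k$.

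The next three propositions describe one step of the algorithm. They are proved in Appendix \ref{app}.

\begin{prop}\label{prop:code}
Let $W$ fit $V$. At every state the code $h$ of $x$ in $W$ is unique and is supported in $J_S$. Moreover,
\[
h_j=\soft(\ip{v_j}{x})+\cO\Big(\delta+\sum_{l\in J_S}\|w_l-v_l\|\Big),\qquad j\in J_S .
\]
If $W'$ fits a template with the same territories, then its code satisfies $\|h-h'\|\lesssim\|(W-W')_{J_S}\|_F$.
\end{prop}

For a distribution $\nu$ and a dictionary $W$ that fits $V$, define the \emph{statistics} $\Sigma(\nu,W)=(A,\beta,u)$ by
\[
a_{jl}=r\,\E_\nu[h_jh_l],\qquad\beta_j=r\,\E_\nu[h_jz_{T_j}],\qquad u_j=r\,\E_\nu[h_j(x-\Phi z_{T_j})],\qquad j,l\in J .
\]
To any such triple $\Sigma$ we associate the quadratic function
\[
\hat f_\Sigma(W)=\frac12\sum_{j,l\in J}a_{jl}\ip{w_j}{w_l}-\sum_{j\in J}\ip{\Phi\beta_j+u_j}{w_j}.
\]
If $\gamma_t=1$, the objective in \eqref{eq:scheme} is a positive multiple of $\hat f_\Sigma$ for $\Sigma=\Sigma(\nu_t,W_{t-1})$.

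We call $\Sigma$ \emph{regular} for $V$ if $A$ is positive semidefinite, each $\beta_j\in\K^{r}$ is supported in $T_j$, and
\begin{equation}\label{eq:regular}
|a_{jl}|\lesssim1/r\quad(j\ne l),\qquad\|u_j\|\lesssim\sqrt\delta,\qquad\|\beta_j\|\lesssim1,\qquad\ip{v_j}{\Phi\beta_j}-a_{jj}\gtrsim1 .
\end{equation}
Writing $A^{\circ}$ for the off-diagonal part of $A$, we use the norm
\[
\|\Sigma\|_{*}=\|\beta\|_F+\|A-A^{\circ}\|_F+\sqrt r\,\|A^{\circ}\|_F+\delta^{-1/2}\|u\|_F .
\]

\begin{prop}\label{prop:stat}
Let $W$ and $W'$ fit templates $V$ and $V'$ with the same territories. If $\nu$ is balanced, then $\Sigma(\nu,W)$ is regular for $V$, and
\[
\E_\nu\|h-h'\|^{2}\lesssim\|W-W'\|_F^{2}/r,\qquad\|\Sigma(\nu,W)-\Sigma(\nu,W')\|_{*}\lesssim\|W-W'\|_F .
\]
For arbitrary $\nu$, each of $a_{jl},\beta_j,u_j$ is $\cO(r)$, and the last bound holds with an extra factor $r^{3/2}$.
\end{prop}

\begin{prop}\label{prop:update}
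Let $\Sigma$ be regular for $V$.
\begin{description}
\item[(i)] The function $\hat f_\Sigma$ has a unique minimizer $W$ in $\cB^{J}$. It satisfies
\[
w_j=\cN(\Phi\beta_j+\zeta_j),\qquad\text{where}\quad\zeta_j:=u_j-\sum_{l\ne j}a_{jl}w_l=\cO(\sqrt\delta).
\]
In particular, $w_j=v_j+\cO(\sqrt\delta)$ if $|T_j|=1$.
\item[(ii)] Let $\Sigma'$ be regular for a template $V'$ with the same territories, and define $W'$ and $\zeta_j'$ accordingly. Suppose that $|T_j|=1$ and $v_j=v_j'$ for all $j$ in a set $J_1\subseteq J$ with $|J\setminus J_1|\le1$. Then
\[
\|(W-W')_{J_1}\|_F+\max_{j\in J}\|\zeta_j-\zeta_j'\|\lesssim\sqrt\delta\,\|\Sigma-\Sigma'\|_{*}.
\]
\end{description}
\end{prop}

\subsection{Global minimizers of the expected loss}

For $W\in\cC$ let $\Gamma_i=1-\max_j|\ip{w_j}{\phi_i}|\in[0,1]$. The following lemma estimates the gain from replacing some columns by true atoms. Its error term is proportional to the number of columns replaced, which will allow us to exclude even a single missing atom.

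\begin{lemma}\label{lem:exchange}
Let $W\in\cC$ and $I\subseteq[r]$. Suppose that $\|w_l-\phi_l\|\le\vartheta$ and $|\ip{w_j}{\phi_l}|\le1/(2k)$ for all $l\notin I$ and $j\in I$. Let $W'$ be obtained by replacing $w_j$ with $\phi_j$ for $j\in I$, and put $\bar e=r^{-1}\sum_{l\notin I}\|w_l-\phi_l\|$. Then
\[
r\big(f(W)-f(W')\big)\ge\frac{\lambda}{4\kappa}\sum_{i\in I}\Gamma_i-\cO\big(|I|(\delta^{1/5}+\bar e)\big).
\]
\end{lemma}

\begin{proof}
Fix a state. Put $e=\delta+\sum_{l\in S\setminus I}\|w_l-\phi_l\|$ and $c_i=z_i-\soft(z_i)$, so that $|c_i|\le\lambda$. Since $W'$ fits $\Phi$, Proposition \ref{prop:code} shows that its code $h'$ is supported in $S$ and that
\[
x-W'h'=\Phi c+\cO(e),\qquad\ell(x,W')=\sum_i\big(c_iz_i-c_i^{2}/2\big)+\cO(e).
\]

Suppose first that $S\cap I=\emptyset$. Then $Wh'=W'h'$, and $|\ip{w_j}{x-Wh'}|\le\lambda/2+\cO(\vartheta)<\lambda$ for $j\in I$. Hence $h'$ satisfies the optimality conditions for $W$ as well, and $\ell(x,W)=\ell(x,W')$.

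Now suppose that $S\cap I\ne\emptyset$, which has $\pi$-probability at most $\kappa|I|/r$. Let $a=\delta^{1/5}$. Call the state \emph{bad} if for some $j\in I$ there are two indices $i\in S$ with $|\ip{w_j}{\phi_i}|>a$. By \eqref{eq:few}, \eqref{eq:balanced} and $1/r\le a^{5}$, the bad states have probability at most $4\kappa|I|a^{-4}r^{-2}\lesssim a|I|/r$.

If $h$ is a code in $W$ and $\rho\in\R^{d}$, then $\frac12\|x-Wh\|^{2}\ge\ip{\rho}{x-Wh}-\frac12\|\rho\|^{2}$. Therefore
\begin{equation}\label{eq:dual}
\ell(x,W)\ge\ip{\rho}{x}-\tfrac12\|\rho\|^{2}-\|h\|_1\big(\|W^{T}\rho\|_\infty-\lambda\big)^{+}.
\end{equation}
Take $\rho=\sum_{i\in S}(1+t_i)c_i\phi_i$, where $t_i=\Gamma_i\one(i\in I,\ |z_i|\ge1)$. Note that $(1+t_i)|\ip{w_j}{\phi_i}|\le1$ for all $i$ and $j$. If the state is not bad, it follows that
\[
|\ip{w_j}{\rho}|\le
\begin{cases}
\lambda+\cO(a),& j\in I,\\
\lambda+\cO(e),& j\in S\setminus I,\\
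\cO(\vartheta)<\lambda,& j\notin S\cup I .
\end{cases}
\]
When $t_i\neq0$ we have $|c_i|=\lambda\le1/2$. So replacing $c_i$ by $(1+t_i)c_i$ increases $c_iz_i-c_i^{2}/2$ by
\[
t_i\lambda\big(|z_i|-\lambda-t_i\lambda/2\big)\ge\lambda t_i/4 .
\]
Combining these facts with \eqref{eq:dual}, and using that all losses are $\cO(1)$, we get
\[
\ell(x,W)-\ell(x,W')\ge\frac\lambda4\sum_it_i-\cO\big(a+e+\one(\text{bad})\big)\qquad\text{on }\{S\cap I\ne\emptyset\}.
\]
By \eqref{eq:balanced}, we have $\E_\pi t_i\ge\Gamma_i/(\kappa r)$ for $i\in I$, and $\E_\pi[e\one(S\cap I\ne\emptyset)]\le\kappa|I|(\delta+\bar e)/r$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (i)}]
A global minimizer $W$ exists by compactness. Lemma \ref{lem:exchange} with $I=[r]$ gives $\sum_i\Gamma_i\lesssim r\delta^{1/5}$.

Let $I_0=\{i:\Gamma_i>\vartheta^{2}/2\}$. For $i\notin I_0$, some column lies within $\sqrt{2\Gamma_i}\le\vartheta$ of $\pm\phi_i$, and the sign is $+$ in the nonnegative case. Different indices $i$ give different columns. We relabel so that $\|w_i-\phi_i\|\le\sqrt{2\Gamma_i}$ for all $i\notin I_0$. Put
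\[
I=I_0\cup\{l:|\ip{w_j}{\phi_l}|>1/(2k)\text{ for some }j\in I_0\}.
\]
Then $|I|\le(1+8k^{2})|I_0|$ by \eqref{eq:few}. The hypotheses of Lemma \ref{lem:exchange} hold, because $|\ip{w_j}{\phi_l}|\le\delta+\vartheta$ for $j\in I\setminus I_0$ and $l\notin I$. Also $\bar e\lesssim\delta^{1/10}$ by the Cauchy--Schwarz inequality. Since $W$ is a minimizer, the lemma yields $|I_0|\vartheta^{2}\lesssim|I_0|\delta^{1/10}$. As $\vartheta^{2}=\delta^{2/25}$, the set $I_0$ is empty. So $W$ fits $\Phi$.

Let $\Sigma=\Sigma(\pi,W)$. Up to an additive constant, $\hat f_\Sigma$ is an upper bound for $f$ on $\cC$ that agrees with $f$ at $W$. Hence
\begin{equation}\label{eq:fixed}
W\text{ is the minimizer of }\hat f_{\Sigma(\pi,W)}.
\end{equation}
Propositions \ref{prop:stat} and \ref{prop:update} now give $\|w_j-\phi_j\|\lesssim\sqrt\delta$. For two global minimizers labeled in this way, they give $\|W-W'\|_F\lesssim\sqrt\delta\,\|W-W'\|_F$, so $W=W'$.
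\end{proof}

\subsection{Growth of the dictionary}

By Propositions \ref{prop:stat} and \ref{prop:update}, there is an absolute constant $C_1$ with the following property. If $W_{t-1}$ fits $V$, $\nu_t$ is balanced and $\gamma_t=1$, then $\|w_{t,j}-v_j\|\le\kappa^{C_1}\sqrt\delta$ whenever $|T_j|=1$. We call a dictionary \emph{$m$-settled} if its first $m$ columns are within $\kappa^{C_1}\sqrt\delta$ of $m$ distinct atoms, up to sign, and its other columns are zero. Thus $W_0$ is $0$-settled. The next proposition is the core of the proof.

\begin{prop}\label{prop:growth}
Fix $m\in[r]$, the data, and $g_1,\dots,g_{m-1}$. Suppose that $W_{(m-1)L}$ is $(m-1)$-settled and that $\nu_t$ is balanced for $(m-1)L<t\le mL$. Then $W_{mL}$ is $m$-settled, except with probability at most $\eps/(2r)$ over $g_m$.
\end{prop}

\begin{proof}
Shift time so that column $m$ is seeded at $t=0$, and write $\w_t=w_{t,m}$. We know that $W_{-1}$ is $(m-1)$-settled, and we must show that $W_{L-1}$ is $m$-settled. We call the columns $j<m$ \emph{old}. The old columns of $W_0$ do not depend on $g_m$.

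\medskip
\noindent\emph{Step 1: The seed.}
Let $\mathcal L$ be the set of indices of the $m-1$ atoms already found, and let $x$ be a column of $X_0$. The column of $W_{-1}$ near $\pm\phi_i$, for $i\in S\cap\mathcal L$, has inner product $\pm z_i+\cO(\sqrt\delta)$ with $x$. There are at most $k$ such columns, and all others have inner product $\cO(\sqrt\delta)$. So if one of them is not among the $k$ columns selected by the seeding rule, then $z_i=\cO(\sqrt\delta)$. The selected nonzero columns have Gram matrix $\mathrm{Id}+\cO(\sqrt\delta)$. Therefore
\[
x^{\perp}=\Phi z_{S\setminus\mathcal L}+\cO(\sqrt\delta).
\]
Since $\nu_0$ is balanced, some sample has $|z_i|\ge1$ with $i\notin\mathcal L$. For the sample with the longest $x^{\perp}$, put $T=S\setminus\mathcal L$ and $z^{0}=z_T$. Then $\|z^{0}\|\ge3/4$. In the signed case we replace $(\phi_i,z_i)$ by $(-\phi_i,-z_i)$ for some $i\in T$, so that $z^{0}\ge0$.

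Write $g_m=\Phi\tilde g+g^{\perp}$, where $\tilde g$ is supported in $T$ and $g^{\perp}$ is orthogonal to $\phi_i$ for $i\in T$. The two parts are independent, and we condition on $g^{\perp}$. The vector $\beta_0=z^{0}+\tilde g$ is Gaussian on $\R^{T}$ with covariance $\sigma^{2}(\Phi_T^{T}\Phi_T)^{-1}$. By Hadamard's inequality its density is at most $\sigma^{-k}$.

We call $\beta_0$ \emph{admissible} if $\|g_m\|\le\delta$. This fails with unconditional probability at most $d\sigma^{2}/\delta^{2}\le\eps/(4r)$. Admissible values lie within $2\delta$ of $z^{0}$, and we consider only these. Then $\w_0=\cN(\Phi\beta_0+\zeta_0)$, where $\zeta_0=\cO(\sqrt\delta)$ does not depend on $\beta_0$.

\medskip
\noindent\emph{Step 2: A single run.}
We claim that, for $0\le t\le L-1$, the old columns stay within $\kappa^{C_1}\sqrt\delta$ of their atoms, and
\begin{equation}\label{eq:form}
\w_t=\cN(\Phi\beta_t+\zeta_t),\qquad\zeta_t=\cO(\sqrt\delta),\qquad1\lesssim\|\beta_t\|\lesssim1,\qquad\beta_t^{-}=\cO(\delta),
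\end{equation}
with $\beta_t$ supported in $T$. This holds at $t=0$. Suppose it holds at time $t$, and put $\alpha_t=\beta_t/\|\beta_t\|$. Then $\w_t=\Phi\alpha_t+\cO(\sqrt\delta)$ and $\alpha_t\ge-\eta$ entrywise. Moreover, $W_t$ fits the template formed by the atoms of the old columns together with $T_m=T$ and $v_m=\cN(\Phi\beta_t^{+})$. Propositions \ref{prop:stat} and \ref{prop:update} give all the assertions at time $t+1$ except the last one in \eqref{eq:form}, with
\[
\beta_{t+1,i}=r\,\E[z_ih_m],\qquad i\in T .
\]
Here $h$ is the code in $W_t$, and $\E$ refers to $\nu_{t+1}$.

The states with $|S\cap T|\ge2$ have probability $\cO(r^{-2})$. They contribute an amount $o_i=\cO(\delta)$ to $\beta_{t+1,i}$. The rest comes from the event $\mathcal A_i=\{S\cap T=\{i\}\}$. Since $\|\w_t\|=1$, optimality in the $m$th coordinate gives
\[
h_m=\soft(\ip{\w_t}{\tilde x}),\qquad\text{where}\quad\tilde x=x-\sum_{j<m}h_jw_{t,j}.
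\]
On $\mathcal A_i$, Proposition \ref{prop:code} shows that
\begin{equation}\label{eq:xtilde}
\tilde x=z_i\phi_i+\sum_{l\in S\setminus T}\cO(1)\,\phi_l+\cO(\sqrt\delta).
\end{equation}
Hence $\ip{\w_t}{\tilde x}=\alpha_{t,i}z_i+\omega$ on $\mathcal A_i$, for a function $\omega=\cO(\sqrt\delta)$ of the state. Keeping $\omega$ and $o_i$ fixed, define
\[
\psi_i(a)=r\,\E\big[\one_{\mathcal A_i}\,z_i\,\soft(az_i+\omega)\big]+o_i,\qquad\text{so that}\quad\beta_{t+1,i}=\psi_i(\alpha_{t,i}).
\]
The integrand vanishes for $|a|\le\lambda/(2\kappa)$. For $a\ge0$ it equals $\one_{\mathcal A_i}|z_i|(a|z_i|-\lambda')^{+}$, where $\lambda'=\lambda-\omega\operatorname{sign}(z_i)\ge\lambda/2$. In particular $\beta_{t+1,i}\ge o_i$, which completes the proof of \eqref{eq:form}.

The function $\psi_i$ is nondecreasing and $\cO(1)$-Lipschitz on $[0,1]$. For $\lambda'<s\le\kappa$ we have $s\ge(1+\lambda'/\kappa)(s-\lambda')$, and $\lambda'/\kappa\ge4\mu$. Hence $a\psi_i'(a)\ge(1+4\mu)(\psi_i(a)-o_i)$ for almost every $a\in[0,1]$. It follows that
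\begin{equation}\label{eq:elastic}
\frac{d\log\psi_i(a)}{d\log a}\ge1+3\mu\qquad\text{for almost every $a\in(0,1]$ with }\psi_i(a)\gtrsim\eta .
\end{equation}

Let $U_t=\{i\in T:\alpha_{t,i}\ge\eta\}$ be the set of \emph{surviving} atoms. We have $|\alpha_{t,i}|\le\eta$ outside $U_t$, so $U_t\ne\emptyset$. If $\alpha_{t,i}\le\lambda/(2\kappa)$, then $\beta_{t+1,i}=o_i$ and $i\notin U_{t+1}$. Thus
\begin{equation}\label{eq:nested}
\alpha_{t,i}>\lambda/(2\kappa)\quad\text{for }i\in U_{t+1},\qquad\text{and}\qquad U_{t+1}\subseteq U_t .
\end{equation}
If $U_{L-2}=\{i\}$, then $\w_{L-2}=\phi_i+\cO(\eta)$. In that case $W_{L-2}$ fits a template with singleton territories, and $W_{L-1}$ is $m$-settled. It remains to bound the probability that $|U_{L-2}|\ge2$.

\medskip
\noindent\emph{Step 3: Two runs.}
Consider the runs from two admissible values $\beta_0$ and $\beta_0'$ that have the same sets $U_0,\dots,U_{L-2}$. From now on primes refer to the second run, and $\psi_i$ is always the function of the first run. Put
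\[
\Delta_t=\|W_t-W_t'\|_F,\qquad F_t=\sqrt\delta\,\|\beta_t-\beta_t'\|+\|\zeta_t-\zeta_t'\|+\|(W_t-W_t')_{[m-1]}\|_F,
\]
and $E_t=F_t+\sqrt\delta\,\Delta_t$. Propositions \ref{prop:stat} and \ref{prop:update} (ii) give
\begin{equation}\label{eq:step}
\|\beta_{t+1}-\beta_{t+1}'\|\lesssim\Delta_t,\qquad F_{t+1}\lesssim\sqrt\delta\,\Delta_t .
\end{equation}
Since $\w_t=\cN(\Phi\alpha_t+\zeta_t/\|\beta_t\|)$, and $|\alpha_{t,i}'|\le\eta$ outside $U_t$, we also have
\begin{equation}\label{eq:alpha}
\Delta_t\lesssim\|\alpha_t-\alpha_t'\|+F_t,\qquad|\alpha_{t,i}-\alpha_{t,i}'|\lesssim|\beta_{t,i}-\beta_{t,i}'|+\eta\|\beta_t-\beta_t'\|\quad(i\in T\setminus U_t).
\end{equation}

Next we show that
\begin{equation}\label{eq:inner}
\ip{\w_t-\w_t'}{\phi_i}=\alpha_{t,i}-\alpha_{t,i}'+\cO(F_t)\qquad\text{if $i\in U_t$ or $i\notin T$.}
\end{equation}
Drop the index $t$ and let $c=\Phi\beta+\zeta$. Then
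\[
\ip{\w}{\phi_i}=\frac{\alpha_i+e_1/\|\beta\|}{\sqrt{1+e_2/\|\beta\|^{2}}},\qquad e_1=\ip{\Pi c}{\phi_i}-\beta_i,\qquad e_2=\|\Pi c\|^{2}-\|\beta\|^{2}.
\]
Both $e_1$ and $e_2$ are $\cO(\sqrt\delta)$. So it suffices to show that each differs by $\cO(F)$ between the two runs. In the signed case $\Pi c=c$, and this follows from (A1).

In the nonnegative case $\Pi c=c+c^{-}$, which adds $\ip{c^{-}}{\phi_i}$ to $e_1$ and $-\|c^{-}\|^{2}$ to $e_2$. As $c^{-}=\cO(\sqrt\delta)$, the second term differs by $\cO(\sqrt\delta\,\|c-c'\|)=\cO(F)$. For the first, let $Z\subseteq[d]$ be the set of coordinates where $c$ or $c'$ is negative. Then $|c^{-}-(c')^{-}|\le\one_Z|c-c'|$ entrywise. Since the atoms are nonnegative and incoherent,
\[
|\ip{c^{-}-(c')^{-}}{\phi_i}|\le|\beta_i-\beta_i'|\,\|\one_Z\phi_i\|^{2}+\cO(F).
\]
The first term on the right vanishes if $i\notin T$, so let $i\in U_t$. On the coordinates where $c<0$ we have $0\le\beta_i\phi_i\le\Phi\beta^{+}-c$, and the vector $\Phi\beta^{+}-c$ is $\cO(\sqrt\delta)$. The same holds for the second run, and $\beta_i,\beta_i'\gtrsim\eta$. Hence $\|\one_Z\phi_i\|^{2}\lesssim\delta/\eta^{2}=\sqrt\delta$. This proves \eqref{eq:inner}.

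We can now compare the two updates. By the Cauchy--Schwarz inequality and Proposition \ref{prop:stat},
\[
|o_i-o_i'|\lesssim r\cdot r^{-1}\cdot\Delta_t/\sqrt r\le\sqrt\delta\,\Delta_t .
\]
For $i\in U_t$ we have, on $\mathcal A_i$,
\[
\omega-\omega'=\big[\ip{\w_t-\w_t'}{\tilde x}-(\alpha_{t,i}-\alpha_{t,i}')z_i\big]-\sum_{j<m}\ip{\w_t'}{(h_j-h_j')w_{t,j}+h_j'(w_{t,j}-w_{t,j}')}.
\]
The bracket is $\cO(E_t)$ by \eqref{eq:xtilde} and \eqref{eq:inner}. The sum has at most $k$ nonzero terms. It is $\cO(E_t)$ because $\ip{\w_t'}{w_{t,j}}=\cO(\sqrt\delta)$ and $\|h-h'\|\lesssim\Delta_t$. Since $\omega,\omega',o_i,o_i'$ are also $\cO(\sqrt\delta)$, we conclude that
\begin{equation}\label{eq:compare}
\begin{aligned}
\beta_{t+1,i}'&=\psi_i(\alpha_{t,i}')+\cO\big(\min(E_t,\sqrt\delta)\big),&&i\in U_t,\\
\beta_{t+1,i}'&=\beta_{t+1,i}+\cO(E_t),&&i\in T\setminus U_t .
\end{aligned}
\end{equation}

\medskip
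\noindent\emph{Step 4: Runs with the same record.}
Let $\chi=2(1+\mu)^{-(L-3)}$. The \emph{record} of a run consists of the sets $U_0,\dots,U_{L-2}$ and the integers
\[
\lfloor\chi^{-1}\log\alpha_{t,i}\rfloor,\qquad i\in U_t\setminus U_{t+1},\quad0\le t\le L-3 .
\]
Thus it stores one integer for each eliminated atom. Suppose that two runs have the same record, and that $\beta_0$ and $\beta_0'$ agree outside $U_0$ and at one index of $U_0$. We claim that
\begin{equation}\label{eq:claim}
\|\beta_0-\beta_0'\|\le\chi/\eta^{2}.
\end{equation}

For $t\le L-3$ define $y_{t,i}=\log(\alpha_{t,i}/\alpha_{t,i}')$, $i\in U_t$, and
\[
R_t=\max_{i\in U_{t+1}}y_{t,i}^{+}+\max_{i\in U_{t+1}}y_{t,i}^{-},\qquad Q_t=\|(\alpha_t-\alpha_t')_{T\setminus U_t}\| .
\]
Since the records agree, $|y_{t,i}|\le\chi$ on $U_t\setminus U_{t+1}$. Therefore
\begin{equation}\label{eq:osc}
\osc_{U_t}y_t\le R_t+2\chi,\qquad\|\alpha_t-\alpha_t'\|\lesssim R_t+\chi+Q_t .
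\end{equation}
The oscillation in \eqref{eq:osc} is Hilbert's projective distance on $U_t$. It is unchanged if $\alpha_t,\alpha_t'$ are replaced by $\beta_t,\beta_t'$. As $\beta_0$ and $\beta_0'$ agree at one index of $U_0$ and outside $U_0$, we get $\|\beta_0-\beta_0'\|\lesssim R_0+\chi$. So \eqref{eq:claim} holds if $R_0<\chi/\eta$.

Suppose instead that $R_0\ge\chi/\eta$. We show by induction that
\begin{equation}\label{eq:cone}
\chi\le\eta R_t,\qquad Q_t\le R_t,\qquad F_t\le\eta^{3/2}R_t
\end{equation}
for $t\le L-3$, and that $R_{t+1}\ge(1+\mu)R_t$ for $t\le L-4$. At $t=0$ we have $F_0\lesssim\eta^{2}R_0$, and $Q_0\lesssim\eta R_0$ by \eqref{eq:alpha}. So \eqref{eq:cone} holds.

Assume \eqref{eq:cone} at some $t\le L-4$. By \eqref{eq:alpha} and \eqref{eq:osc}, we have $\Delta_t\lesssim R_t$ and $E_t\lesssim\eta^{3/2}R_t$. Since $\alpha_t$ and $\alpha_t'$ are unit vectors,
\[
\sum_{i\in U_{t+1}}\big(\alpha_{t,i}^{2}-\alpha_{t,i}'^{\,2}\big)=-\sum_{i\in T\setminus U_{t+1}}\big(\alpha_{t,i}^{2}-\alpha_{t,i}'^{\,2}\big)=\cO(\chi+\eta Q_t)=\cO(\eta R_t).
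\]
If the numbers $y_{t,i}$, $i\in U_{t+1}$, were all nonnegative or all nonpositive, then \eqref{eq:nested} would make the left side $\gtrsim R_t$ in absolute value. Hence there are $i,j\in U_{t+1}$ with
\[
y_{t,i}>0>y_{t,j},\qquad y_{t,i}-y_{t,j}=R_t .
\]
We have $\beta_{t+1,i},\beta_{t+1,i}'\gtrsim\eta$. By \eqref{eq:compare} and monotonicity, $\psi_i\gtrsim\eta$ on the interval $[\alpha_{t,i}',\alpha_{t,i}]$. The same reasoning applies to $j$. So \eqref{eq:elastic} and \eqref{eq:compare} give
\[
\log\frac{\beta_{t+1,i}}{\beta_{t+1,i}'}\ge(1+3\mu)y_{t,i}-\cO(E_t/\eta),\qquad\log\frac{\beta_{t+1,j}}{\beta_{t+1,j}'}\le(1+3\mu)y_{t,j}+\cO(E_t/\eta).
\]
Subtracting these and using \eqref{eq:osc} at time $t+1$, we obtain
\[
R_{t+1}\ge(1+3\mu)R_t-\cO(\eta^{1/2}R_t)-2\chi\ge(1+\mu)R_t .
\]
By \eqref{eq:step}, $F_{t+1}\lesssim\eta^{2}R_t$. For $l\in T\setminus U_{t+1}$, \eqref{eq:compare} and the Lipschitz bound on $\psi_l$ give $|\beta_{t+1,l}-\beta_{t+1,l}'|\lesssim\chi+E_t$. Hence $Q_{t+1}\lesssim\eta R_t$ by \eqref{eq:alpha} and \eqref{eq:step}. This proves \eqref{eq:cone} at time $t+1$.

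It follows that $R_{L-3}\ge(1+\mu)^{L-3}\chi/\eta=2/\eta$. This is impossible, because $|y_{t,i}|\le\log(1/\eta)$ on $U_t$. The claim \eqref{eq:claim} is proved.

\medskip
\noindent\emph{Step 5: Counting records.}
There are at most $L^{k}$ nested sequences $U_0\supseteq\dots\supseteq U_{L-2}$ in $T$. Fix one with $|U_0|=p$ and $|U_{L-2}|\ge2$. A record with these sets contains at most $p-2$ integers. Each takes at most $\chi^{-1}\log(1/\eta)+2\le1/(\eta\chi)$ values.

Consider the admissible $\beta_0$ with a given record. They lie in a cube of side one. By \eqref{eq:claim}, their sections along $p-1$ of the coordinates in $U_0$ have diameter at most $\chi/\eta^{2}$. By Fubini's theorem their volume is at most $(\chi/\eta^{2})^{p-1}$. Hence the probability that $\beta_0$ is admissible and $|U_{L-2}|\ge2$ is at most
\[
\sigma^{-k}L^{k}\max_{2\le p\le k}(\eta\chi)^{-(p-2)}(\chi/\eta^{2})^{p-1}\le\Big(\frac{L}{\sigma\eta^{3}}\Big)^{k}\chi\le3\Big(\frac L{\sigma^{2}}\Big)^{\kappa}e^{-L/(16\kappa^{2})}.
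\]
The right side decreases in $L$ for $L\ge16\kappa^{3}$. At $L=100\kappa^{3}\log(1/\sigma)\le1/\sigma$ it is at most $3\sigma^{3\kappa}\le\sigma\le\eps/(4r)$. Adding the probability that $\beta_0$ is not admissible completes the proof.
\end{proof}

\subsection{Convergence of the dictionaries}

With a fixed minibatch size, some minibatches may fail to be balanced. The following lemma, proved in Appendix \ref{app}, shows that they are rare enough.

\begin{lemma}\label{lem:batches}
With probability at least $1-\eps/2$, both of the following hold. The distributions $\nu_1,\dots,\nu_{rL}$ are balanced. For every $p\ge1$, at most $p/r^{2}$ of $\nu_{rL+1},\dots,\nu_{rL+p}$ are not balanced.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (ii) and (iii)}]
The vectors $g_m$ are independent of the data. By Proposition \ref{prop:growth}, with probability at least $1-\eps$ the event of Lemma \ref{lem:batches} holds and $W_{rL}$ is $r$-settled. We work on this event and relabel the columns so that $W_{rL}$ fits $\Phi$. Write $W^{(p)}=W_{rL+p}$ and $\nu^{(p)}=\nu_{rL+p}$.

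Suppose that $W^{(0)},\dots,W^{(p-1)}$ fit $\Phi$. By the choice of the weights, $W^{(p)}$ minimizes $\hat f_{\Sigma_p}$, where
\[
\Sigma_p=\frac1p\sum_{s=1}^{p}\Sigma(\nu^{(s)},W^{(s-1)}).
\]
The balanced terms are regular for $\Phi$, and the conditions \eqref{eq:regular} are preserved by averaging. By Proposition \ref{prop:stat}, the other terms contribute $\cO(r)\cdot r^{-2}=\cO(1/r)$ to each of $a_{jl},\beta_j,u_j$. So $\Sigma_p$ is regular for $\Phi$, with constants independent of $p$. By Proposition \ref{prop:update} (i), each column of $W^{(p)}$ is within $\cO(\sqrt\delta)\le\delta^{1/3}$ of its atom. In particular $W^{(p)}$ fits $\Phi$. This proves (ii) by induction.

For (iii), let $\Delta_p=\|W^{(p)}-W^{*}\|_F$. Put $c_s=1$ if $\nu^{(s)}$ is balanced and $c_s=r^{3/2}$ otherwise. Then $\sum_{s\le p}c_s\le2p$ for all $p$. By \eqref{eq:fixed}, we may apply Proposition \ref{prop:update} (ii) to $\Sigma_p$ and $\Sigma(\pi,W^{*})$ with $J_1=[r]$. Together with Proposition \ref{prop:stat} and $\cO(\sqrt\delta)\le1/16$, this gives
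\begin{equation}\label{eq:recursion}
\Delta_p\le\frac1{16}\Big(\frac1p\sum_{s=1}^{p}c_s\Delta_{s-1}+Z_p\Big),\qquad Z_p=\Big\|\frac1p\sum_{s=1}^{p}\Sigma(\nu^{(s)},W^{*})-\Sigma(\pi,W^{*})\Big\|_{*}.
\end{equation}
Since $W^{*}$ is deterministic, $Z_p$ is the error of an ergodic average of a fixed bounded function of the chain. By (M1), $Z_p\to0$ almost surely. The sequence $\Delta_p$ is bounded, so \eqref{eq:recursion} yields $\limsup\Delta_p\le\frac18\limsup\Delta_p$. Hence $\Delta_p\to0$.

For a uniformly ergodic chain, the average of a bounded function over $N$ steps has error $O(\sqrt{\log\log N/N})$ almost surely \cite[Thm.~17.0.1]{MT}. Put $b_p=\sqrt{\log\log(p+3)/p}$. Choose a random $K<\infty$ such that $\Delta_0\le Kb_1$ and $Z_p\le Kb_p$ for all $p$. Summation by parts gives
\[
\sum_{s\le p}c_ss^{-1/2}\le2\sum_{s\le p}s^{-1/2}\le4\sqrt p .
\]
So if $\Delta_{s-1}\le Kb_s$ for all $s\le p$, then \eqref{eq:recursion} gives $\Delta_p\le\frac5{16}Kb_p\le Kb_{p+1}$. The rate follows by induction.
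\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:worstcase}}]
Part (i) follows from Proposition \ref{prop:growth}. For (ii), the proof of Theorem \ref{thm:main} (i) used only that $\pi$ is $\kappa$-balanced, so it applies to the empirical distribution. We have $\|W_{rL}-W^{*}\|_F\le\sqrt r$. By \eqref{eq:fixed} and Propositions \ref{prop:stat} and \ref{prop:update}, every later iterate fits $\Phi$, and each step multiplies the distance to $W^{*}$ by at most $\cO(\sqrt\delta)\le1/2$.
\end{proof}

\appendix

\section{Auxiliary proofs}\label{app}

By \eqref{eq:isometry}, the coefficient vectors of a template satisfy $\|c_j\|=1+\cO(\delta)$. Since territories are disjoint, $\ip{v_j}{v_l}=\cO(\delta)$ for $j\ne l$, and $\ip{v_j}{\phi_i}=\cO(\delta)$ for $i\notin T_j$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:code}}]
Put $I=J_S$ and $e=\delta+\sum_{l\in I}\|w_l-v_l\|\lesssim\vartheta$. Then $W_I^{T}W_I=\mathrm{Id}+\cO(e)$. The minimizers of \eqref{eq:loss} among vectors supported in $I$ are the fixed points of the map
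\[
h\mapsto\soft\big(W_I^{T}x+(\mathrm{Id}-W_I^{T}W_I)h\big).
\]
This map is a contraction with constant at most $1/2$. So it has a unique fixed point $h$, which is $\cO(1)$ and has the stated form. Replacing $W$ by $W'$ changes the value of the map at $h$ by $\cO(\|(W-W')_I\|_F)$. This gives the bound on $\|h-h'\|$.

For $j\notin I$ we have $|\ip{w_j}{x-W_Ih}|=\cO(\vartheta)<\lambda$. Hence $h$ solves the unrestricted problem. By strict convexity all codes have the same residual, so the strict inequality forces every code to vanish outside $I$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:stat}}]
Clearly $A$ is positive semidefinite and $\beta_j\in\K^{r}$. By Proposition \ref{prop:code}, $h_j$ and $h_j'$ vanish outside the event $\mathcal E_j=\{S\cap T_j\ne\emptyset\}$.

Let $\nu$ be balanced. Then $\nu(\mathcal E_j)\lesssim1/r$. For $l\ne j$ and $i\notin T_j$, the events $\mathcal E_j\cap\mathcal E_l$ and $\mathcal E_j\cap\{i\in S\}$ have probability $\lesssim r^{-2}$. This gives the bounds on $a_{jl}$ and $\|\beta_j\|$ in \eqref{eq:regular}. With Proposition \ref{prop:code} it also gives the bound on $\E\|h-h'\|^{2}$.

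Let $\varphi$ be a function that vanishes outside $\mathcal E_j$. By \eqref{eq:isometry} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:averaging}
\big\|\E[\varphi\,(x-\Phi z_{T_j})]\big\|^{2}\le4\delta r\sum_{i\notin T_j}\big(\E[\varphi z_i]\big)^{2}+2\delta^{2}\big(\E|\varphi|\big)^{2}\lesssim\frac\delta r\,\E[\varphi^{2}].
\end{equation}
Taking $\varphi=h_j$ gives $\|u_j\|\lesssim\sqrt\delta$.

Next, by Proposition \ref{prop:code},
\[
\ip{v_j}{\Phi\beta_j}-a_{jj}=r\,\E\big[h_j(\ip{v_j}{x}-h_j)\big]-\ip{v_j}{u_j}=\lambda r\,\E\big[\one_{\mathcal E_j}|\soft(\ip{v_j}{x})|\big]+\cO(\vartheta).
\]
Some $i\in T_j$ has $|c_{j,i}|\ge0.9/\sqrt k\ge1.8\lambda$. The event $\{|z_i|\ge1,\ S\cap T_j=\{i\}\}$ has probability at least $1/(2\kappa r)-2k\kappa/r^{2}\gtrsim1/r$. On this event $\ip{v_j}{x}=c_{j,i}z_i+\cO(\delta)$ with $c_{j,i}z_i\in\K$, so $|\soft(\ip{v_j}{x})|\ge\lambda/2$. This proves regularity.

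For the Lipschitz bound, apply \eqref{eq:averaging} to $\varphi=h_j-h_j'$, and apply the Cauchy--Schwarz inequality to the other statistics. We obtain
\begin{align*}
\delta^{-1}\|u_j-u_j'\|^{2}+\|\beta_j-\beta_j'\|^{2}+(a_{jj}-a_{jj}')^{2}&\lesssim r\,\E(h_j-h_j')^{2},\\
(a_{jl}-a_{jl}')^{2}&\lesssim\E(h_jh_l-h_j'h_l')^{2}\qquad(j\ne l).
\end{align*}
Since $\|hh^{T}-h'h'^{T}\|_F\lesssim\|h-h'\|$, summing gives
\[
\|\Sigma(\nu,W)-\Sigma(\nu,W')\|_{*}^{2}\lesssim r\,\E\|h-h'\|^{2}\lesssim\|W-W'\|_F^{2}.
\]

For arbitrary $\nu$ we use the pointwise bounds $\|h\|\lesssim1$ and $\|h-h'\|\lesssim\|W-W'\|_F$. Each of the four Frobenius norms in the difference is then $\lesssim r\|W-W'\|_F$, and their weights in $\|\cdot\|_{*}$ are at most $\sqrt r$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:update}}]
We use the inequality
\begin{equation}\label{eq:curvature}
\ip{v}{v-w}\ge\tfrac12\|v-w\|^{2}\qquad\text{for }\|v\|=1\text{ and }\|w\|\le1 .
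\end{equation}

(i) Let $\hat V$ have the columns $\hat v_j=\Phi\beta_j/\|\Phi\beta_j\|\in\cB$. Their mutual inner products are $\cO(\delta)$, so $\|\hat V\|_{\rm op}\lesssim\sqrt{\delta r}$. The rows of $A^{\circ}$ have norm $\lesssim r^{-1/2}$. Hence
\[
-\nabla_j\hat f_\Sigma(\hat V)=p_j\hat v_j+\cO(\sqrt\delta),\qquad p_j=\|\Phi\beta_j\|-a_{jj}\gtrsim1 .
\]
For any minimizer $W$, convexity and \eqref{eq:curvature} give
\[
0\ge\hat f_\Sigma(W)-\hat f_\Sigma(\hat V)\ge\sum_{j\in J}\Big(\frac{p_j}2\|w_j-\hat v_j\|^{2}-\cO(\sqrt\delta)\,\|w_j-\hat v_j\|\Big).
\]
Thus $\|W-\hat V\|_F\lesssim\sqrt{\delta r}$. It follows that $\|W\|_{\rm op}\lesssim\sqrt{\delta r}$, and so $\zeta_j=\cO(\sqrt\delta)$ for every $j$.

Put $c=\Phi\beta_j+\zeta_j$. The column $w_j$ minimizes $\frac12a_{jj}\|w\|^{2}-\ip{c}{w}$ over $\cB$. We have $\Lambda_j:=\|\Pi c\|-a_{jj}=p_j+\cO(\sqrt\delta)\gtrsim1$. The vector $c-\Pi c$ is orthogonal to $\Pi c$ and has nonpositive inner product with every element of $\K^{d}$. Therefore $w_j=\cN(c)$. If $|T_j|=1$, then $\hat v_j=v_j$ by \eqref{eq:regular}, and so $w_j=v_j+\cO(\sqrt\delta)$.

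Moreover, $G_j:=-\nabla_j\hat f_\Sigma(W)=\Lambda_jw_j+(c-\Pi c)$. By \eqref{eq:curvature},
\begin{equation}\label{eq:growth}
\ip{G_j}{w_j-w}\gtrsim\|w_j-w\|^{2}\qquad\text{for all }w\in\cB .
\end{equation}
Together with convexity, this shows that the minimizer is unique.

(ii) Let $\Delta=\|\Sigma-\Sigma'\|_{*}$ and $e_j=w_j-w_j'$. Then $G_j-G_j'=-\sum_la_{jl}e_l+K_j+K_j^{\circ}$, where
\[
K_j=\Phi(\beta_j-\beta_j')-(a_{jj}-a_{jj}')w_j',\qquad K_j^{\circ}=u_j-u_j'-\sum_{l\ne j}(a_{jl}-a_{jl}')w_l' .
\]
We have $\|K\|_F\lesssim\Delta$. Since $\|W'\|_{\rm op}\lesssim\sqrt{\delta r}$, we also have $\|K^{\circ}\|_F\lesssim\sqrt\delta\,\Delta$. Applying \eqref{eq:growth} to both minimizers gives
\begin{equation}\label{eq:monotone}
\|e_j\|^{2}\lesssim\ip{G_j-G_j'}{e_j}=-\sum_{l\in J}a_{jl}\ip{e_l}{e_j}+\ip{K_j+K_j^{\circ}}{e_j}.
\end{equation}
Sum this over $j\in J$. As $A$ is positive semidefinite, we get $\|W-W'\|_F\lesssim\Delta$. Since $r^{-1/2}\le\sqrt\delta$, it follows that
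\[
\zeta_j-\zeta_j'=K_j^{\circ}-\sum_{l\ne j}a_{jl}e_l=\cO(\sqrt\delta\,\Delta).
\]

Now let $j\in J_1$. The vector $e_j$ is orthogonal to $w_j+w_j'=2v_j+\cO(\sqrt\delta)$. Also $\Phi(\beta_j-\beta_j')$ is a multiple of $v_j$, and $w_j'=v_j+\cO(\sqrt\delta)$. Hence
\[
|\ip{K_j}{e_j}|\lesssim\sqrt\delta\,\big(\|\beta_j-\beta_j'\|+|a_{jj}-a_{jj}'|\big)\|e_j\| .
\]
Sum \eqref{eq:monotone} over $j\in J_1$, and put $N=\|(W-W')_{J_1}\|_F$. The terms with $l\in J_1$ have a nonpositive sum. The single index $l\in J\setminus J_1$, if there is one, contributes $\cO(r^{-1/2}\|e_l\|N)=\cO(\sqrt\delta\,\Delta N)$. We conclude that $N^{2}\lesssim\sqrt\delta\,\Delta N$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:batches}}]
As in \cite{LNB}, we condition on a state some distance in the past. Fix $t$ and condition on the chain up to time $(t-1)n$. Discard the first $\tau$ samples of the minibatch and at most $\tau$ of the last ones. The remaining times can then be split into $\tau$ arithmetic progressions with step $\tau$ and common length $M\ge n/\tau-2$.

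Consider one progression and one of the at most $r^{2}$ events in \eqref{eq:balanced}. By (M2), the conditional probability of the event at each term, given the earlier terms, obeys the bound in \eqref{eq:balanced} with $K=\kappa$. So the number of occurrences is stochastically bounded, on the relevant side, by a binomial variable with that success probability. Its mean is at least $M/r^{2}$. By Chernoff's bound, it deviates on that side by more than a third of its mean with probability at most $e^{-M/(27r^{2})}$.

If no such deviation occurs, then $\nu_t$ is balanced, because the discarded fraction is at most $2\tau/n\le r^{-2}$. By (P2), the conditional probability that $\nu_t$ is not balanced is therefore at most
\[
\tau r^{2}e^{-M/(27r^{2})}\le\varrho:=\frac{\eps}{12r^{2}L}.
\]
So the first assertion fails with probability at most $rL\varrho\le\eps/4$.

For the second, let $N_p$ count the unbalanced distributions among $\nu_{rL+1},\dots,\nu_{rL+p}$, and let $K=1/(\varrho r^{2})\ge12/\eps$. Since $1+K\varrho\le e^{1/r^{2}}$, the process $(1+K)^{N_p}e^{-p/r^{2}}$ is a nonnegative supermartingale that starts at one. If $N_p>p/r^{2}$, then it is at least $((1+K)/e)^{N_p}\ge K/e$. By the maximal inequality, this happens for some $p$ with probability at most $e/K\le\eps/4$.
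\end{proof}

\end{document}
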